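# Lower Bounds for Affine-Invariant Dictionaries by a Rank Argument

Claude

*Autonomous unpublished manuscript*

***Abstract*—Maiorov and Meir proved that $n$-term approximation from an affine-invariant dictionary of rational, exponential or spline type has worst-case $L_q$ error at least $c(n\log n)^{-r/d}$ on a Sobolev ball. We give a short proof by linear algebra, which treats the three types together. To a set of vectors we attach the rank of its matrix of multilinear monomials. This rank is submultiplicative under the four arithmetic operations, and the Cauchy–Schwarz inequality shows that a set of small rank is far from some sign vector. Neither Warren's theorem nor the pseudodimension is needed.**

***Index Terms*—Affine invariance, approximation error, dictionaries, polynomial method, Sobolev classes.**

## I. Introduction

Neural networks, radial basis expansions and wavelet networks all approximate a function by combining $n$ affine copies of one activation function $\phi$. Lower bounds for such schemes are delicate, because the parameters are unbounded and may depend discontinuously on the target. Maiorov and Meir [11] showed that, for rational, exponential and piecewise polynomial $\phi$, the worst-case error on functions of $d$ variables and smoothness $r$ is at least $c(n\log n)^{-r/d}$.

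Bounds of this form go back to the work of Vitushkin and Warren on polynomially parameterized families (see [18] and the account in [9]). The proof in [11] counts sign patterns by Warren's theorem, separately for each type of $\phi$. It converts the count into a bound on the pseudodimension, and then applies a width estimate of Maiorov and Ratsaby [12] and a discretization lemma from [10]. More recently, Achour *et al.* [1] and Siegel [17] have given other ways to pass from a combinatorial dimension to an $L_q$ lower bound. One can also work with the count of sign patterns directly [9], [13]. In each of these approaches, the capacity estimate comes from real algebraic geometry.

In this work we replace that chain of arguments by estimates for the rank of one matrix. The rank is submultiplicative under sums, products and quotients, so it need only be estimated for polynomials, their exponentials and their thresholds. The resulting theorem covers every $\phi$ given by a finite formula in these functions, with the rate of [11] and with no restriction on the parameters. Remark 1 describes one example mentioned in passing in [11] to which neither method applies.

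Several ingredients have precedents. Spans of multilinear products were used by Shoup and Smolensky [16] for circuit lower bounds, and by Rónyai, Babai and Ganapathy [15] to count zero patterns. Metric estimates are derived from dimensions of polynomial spaces in [2] and [4], and averaging over an orthonormal basis is a classical device in the theory of widths. The use of an integer grid for exponentials is due to Bartlett and Williamson [3]. Yarotsky [19] uses polynomial relations on grids to show that certain formulas are not universal. We handle thresholds by Chow's argument [8], and Lemma 3.2 is a version of the discretization in [10], [11]. Our contribution is the inequality of Lemma 3.1 and its combination with Lemma 2.1.

Logarithms are natural. The letters $c,c_1,c_2,\ldots$ denote positive constants that depend neither on $n$ nor on the size of the grid.

## II. Preliminaries

For a real- or complex-valued function $\phi$ of $\ell$ real variables, put

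$$H_n^\ell(\phi)=\Big\{x\mapsto\sum_{j=1}^n a_j\phi(A_jx+b_j):\ A_j\in\mathbb R^{\ell\times d},\ b_j\in\mathbb R^\ell,\ a_j\in\mathbb C\Big\}.$$

Allowing complex coefficients only strengthens a lower bound.

*Definition 1 (Elementary Function):* A *basic function of degree $s$* is a function of one of the forms

$$P,\qquad e^P,\qquad \mathbf 1\{\operatorname{Re}P>0\},$$

where $P$ is a polynomial of degree at most $s$ with complex coefficients. A function is *elementary of size $L$ and degree $s$* if it is given by a formula that combines $L$ such functions, counted with repetition, by $+,-,\times,/$. It is defined wherever no division by zero occurs.

*Definition 2 (Approximation Error):* For $r>0$ and $1\le p\le\infty$, let $W_p^{r,d}$ be the unit ball of the real Sobolev space $W_p^r([0,1]^d)$. For $1\le q\le\infty$, put

$$\operatorname{dist}(W_p^{r,d},H,L_q)=\sup_{f\in W_p^{r,d}}\ \inf_{h\in H}\|f-h\|_{L_q([0,1]^d)},$$

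where the infimum is over those $h$ that are defined almost everywhere on the cube.

We use only one property of the Sobolev norm. For $f\in C_c^\infty((0,1)^d)$ and $k\ge1$,

$$\|\partial^\alpha f\|_\infty\le k^{|\alpha|}\ \text{ for all }|\alpha|\le\lceil r\rceil\quad\Longrightarrow\quad\|f\|_{W_p^r}\le ck^r.\tag{1}$$

This is immediate for integer $r$. Otherwise it follows from the standard inequality $\|f\|_{W_p^r}\le c\|f\|_{L_p}^{1-r/j}\|f\|_{W_p^j}^{r/j}$, $j=\lceil r\rceil$, which holds for the Slobodeckij and Bessel potential norms alike [6, Ch. 6].

*Definition 3 (Multilinear Rank):* Let $G$ be a set of $m$ points. For $y\in\mathbb C^G$ and $S\subseteq G$, write $y^S=\prod_{\xi\in S}y_\xi$, with $y^\emptyset=1$. The *multilinear rank* of $Y\subseteq\mathbb C^G$ is

$$R(Y)=\operatorname{rank}\,\big(y^S\big)_{y\in Y,\ S\subseteq G}.$$

The matrix has $2^m$ columns and may have infinitely many rows. Clearly $R$ is monotone, $R(Y)\le|Y|$, and $R(Y\cup Z)\le R(Y)+R(Z)$.

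For $\circ\in\{+,-,\times,/\}$, let $Y\circ Z=\{y\circ z:y\in Y,\ z\in Z\}$, where the operation acts coordinatewise. In a quotient, only vectors $z$ without zero coordinates are used.

*Lemma 2.1:* For each of the four operations, $R(Y\circ Z)\le R(Y)R(Z)$.

*Proof:* Index the rows of the matrix of $Y\circ Z$ by pairs $(y,z)$. The functions $(y,z)\mapsto y^Sz^T$, with $S,T\subseteq G$, span a space of dimension at most $R(Y)R(Z)$. This space contains

$$(y\pm z)^S=\sum_{T\subseteq S}(\pm1)^{|T|}y^{S\setminus T}z^T,\qquad (yz)^S=y^Sz^S,\qquad z^G(y/z)^S=y^Sz^{G\setminus S}.$$

In the last case the nonzero factor $z^G$ only rescales a row, which does not change the rank. □

The lower bound is obtained in three steps.

- A set of small rank is far from some sign vector.
- Affine invariance turns this sign vector into a smooth function that is hard to approximate.
- On a grid of $m$ points the basic functions have rank $m^{O(1)}$. By Lemma 2.1, $n$-term sums have rank $m^{O(n)}$, which is small enough when $m$ is a large multiple of $n\log n$.

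## III. Lower Bounds for Dictionaries

From now on $k\ge2$ is an integer, $G=\{0,\ldots,k-1\}^d$ and $m=k^d$. For a class $H$, let $H|_G$ be the set of restrictions to $G$ of those members of $H$ that are defined on all of $G$.

*Lemma 3.1:* For every nonempty $Y\subseteq\mathbb R^G$ there is an $\varepsilon\in\{-1,1\}^G$ such that

$$\|y-\varepsilon\|_1\ge\frac m4-\frac12\log R(Y)\qquad\text{for all }y\in Y.$$

*Proof:* Give $\{-1,1\}^G$ the uniform probability measure. With $i=\sqrt{-1}$, associate with $y\in Y$ the function

$$F_y(\sigma)=\prod_{\xi\in G}(1+i+\sigma_\xi y_\xi),\qquad\sigma\in\{-1,1\}^G.$$

Expanding the product shows that $F_y$ depends linearly on the row $(y^S)_S$. Hence the span of the $F_y$ has an orthonormal basis $(u_j)$ with at most $R(Y)$ elements. The mean of $\sum_j|u_j|^2$ is at most $R(Y)$, so $\sum_j|u_j(\varepsilon)|^2\le R(Y)$ at some point $\varepsilon$. By the Cauchy–Schwarz inequality and the independence of the signs, every $y\in Y$ satisfies

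$$|F_y(\varepsilon)|^2\le R(Y)\,\mathbb E|F_y|^2=R(Y)\prod_\xi(2+y_\xi^2).$$

Taking logarithms gives

$$\sum_\xi g(\varepsilon_\xi y_\xi)\le\log R(Y),\qquad g(t)=\log\big(1+(1+t)^2\big)-\log(2+t^2).$$

Both terms of $g$ are $1$-Lipschitz, and $g(1)=\log(5/3)>1/2$. Thus $g(\varepsilon_\xi y_\xi)\ge\frac12-2|y_\xi-\varepsilon_\xi|$, and summing over $\xi$ proves the claim. □

*Lemma 3.2:* Let $H$ be a class of real measurable functions that is invariant under translations and dilations of the variable, and under multiplication by positive constants. Suppose that $\varepsilon\in\{-1,1\}^G$ satisfies $\|y-\varepsilon\|_1\ge\rho m$ for all $y\in H|_G$. Then

$$\operatorname{dist}(W_p^{r,d},H,L_q)\ge c\rho\,k^{-r},\qquad c=c(r,d,p).$$

*Proof:* Fix a real $\psi\in C_c^\infty((0,1)^d)$ equal to $1$ on $U=[\frac14,\frac34]^d$, and put

$$f(x)=\delta\sum_{\xi\in G}\varepsilon_\xi\,\psi(kx-\xi),\qquad\delta=c_1k^{-r}.$$

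The summands have disjoint supports, so (1) gives $f\in W_p^{r,d}$ if $c_1$ is small enough.

Let $h\in H$ be defined almost everywhere on the cube. The function $h_t(x)=\delta^{-1}h((x+t)/k)$ belongs to $H$, and it is defined on all of $G$ for almost every $t\in U$. Since $f=\delta\varepsilon_\xi$ on $(\xi+U)/k$,

$$\|f-h\|_{L_q}\ge\|f-h\|_{L_1}\ge\frac\delta m\int_U\sum_{\xi\in G}|\varepsilon_\xi-h_t(\xi)|\,dt\ge2^{-d}\delta\rho.\qquad\square$$

*Lemma 3.3:* Let $B$ be the set of restrictions to $G$ of the basic functions of degree $s$ on $\mathbb R^d$. Then $R(B)\le m^\kappa$, where $\kappa=(s+2)D+2$ and $D=\binom{d+s}{d}$.

*Proof:* For $S\subseteq G$, consider the moment vector

$$\mu(S)=\Big(\sum_{\xi\in S}\xi^\alpha\Big)_{|\alpha|\le s}.$$

It determines $\sum_{\xi\in S}P(\xi)$ for every $P$ of degree at most $s$, and in particular it determines $|S|$. Its $D$ entries are integers in $[0,m^{s+1}]$, so it takes at most $M=(m^{s+1}+1)^D$ values. We show that each type of basic function contributes rank at most $M$.

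*Polynomials.* If $y=P|_G$, then $y^S$ is a polynomial of degree at most $m$ in the $D$ coefficients of $P$. The columns therefore span a space of dimension at most $(m+1)^D\le M$.

*Exponentials.* If $y=e^P|_G$, then $y^S=\exp\sum_{\xi\in S}P(\xi)$ depends on $S$ only through $\mu(S)$. There are at most $M$ distinct columns.

*Thresholds.* Here $y$ is the indicator of $S=\{\xi\in G:\operatorname{Re}P(\xi)>0\}$. This set maximizes $\sum_{\xi\in T}\operatorname{Re}P(\xi)$ over $T\subseteq G$, and every maximizer contains it. If $\mu(T)=\mu(S)$, then $T$ is a maximizer with $|T|=|S|$, so $T=S$. There are at most $M$ distinct rows.

Consequently $R(B)\le3M\le m^\kappa$. □

*Theorem 3.1:* Let $\phi$ be elementary of size $L$ and degree $s$. For all $r>0$, $1\le p,q\le\infty$ and $n\ge2$,

$$\boxed{\operatorname{dist}(W_p^{r,d},H_n^\ell(\phi),L_q)\ge c\,(n\log n)^{-r/d}}$$

where $c>0$ depends only on $r,d,p,s$ and $L$.

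*Proof:* The targets are real, so it suffices to treat the class $H$ of real parts

$$\sum_{j=1}^n\Big(\frac{a_j}2\,\phi(A_jx+b_j)+\frac{\overline{a_j}}2\,\overline{\phi(A_jx+b_j)}\Big).$$

This class has the invariance required in Lemma 3.2. Constants are basic functions, and both conjugation and affine substitution preserve the basic functions of degree $s$. All members of $H$ are therefore obtained by inserting $2n(L+1)$ basic functions into one fixed formula. Applying Lemma 2.1 at each operation, and then Lemma 3.3, we obtain

$$\log R(H|_G)\le2n(L+1)\log R(B)\le\frac N4\log m,\qquad N=8\kappa(L+1)n.$$

Take $k=\lceil(2N\log N)^{1/d}\rceil$. Since $x/\log x$ increases for $x\ge e$ and $2N\log N\le N^2$, we have $m/\log m\ge N$. Hence $\log R(H|_G)\le m/4$. By Lemma 3.1, the hypothesis of Lemma 3.2 holds with $\rho=1/8$. The theorem follows because $k\le c_2(n\log n)^{1/d}$. □

It remains to observe that the activation functions treated in [11] are elementary.

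### A. Rational Functions

A quotient of two polynomials is elementary of size $2$. Poles are allowed.

### B. Exponential Functions

The Gaussian $e^{-\|u\|^2}$ and the Gabor functions $e^{-\|u\|^2+i\langle\omega,u\rangle}$ are basic of degree $2$ in every dimension. Every rational expression in polynomials and exponentials of polynomials is elementary. This includes exponential polynomials, $\tanh u$ and the sigmoid $(1+e^{-u})^{-1}$.

*Remark 1:* The function $(1+e^{-\|u\|})^{-1}$ is mentioned, without a detailed proof, in [11, Sec. III-B]. It is elementary if $\ell=1$, or if the norm is the $l_1$ or $l_\infty$ norm, because the exponent is then piecewise linear. We make no claim for the Euclidean norm with $\ell\ge2$.

The change of variables proposed in [11] also fails in that case. Take $d=\ell=2$, $A=\lambda I$ with $\lambda>0$, and $b=0$. As $\|\xi\|^2$ runs through the primes congruent to $1$ modulo $4$, the values $e^{-\lambda\|\xi\|}$ are algebraically independent functions of $\lambda$. They cannot all be rational functions of boundedly many variables.

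### C. Spline Functions

A set is *semialgebraic* if it is obtained from finitely many sets $\{P>0\}$, with $P$ a real polynomial, by intersections and complements. Its indicator is elementary, since $\mathbf 1_{E\cap F}=\mathbf 1_E\mathbf 1_F$ and $\mathbf 1_{E^c}=1-\mathbf 1_E$. Hence every finite sum

$$\phi=\sum_jQ_j\mathbf 1_{\Omega_j},$$

with polynomials $Q_j$ and semialgebraic pieces $\Omega_j$, is elementary.

In [11] the pieces are specified as the connected components of $\{P\ne0\}$, where $P=P_1\cdots P_t$ is a product of real polynomials. Such splines have the above form, because a semialgebraic set has finitely many connected components, each of them semialgebraic [7, Theorem 2.4.5]. This qualitative fact serves only to write the fixed function $\phi$ as a formula. It involves neither $n$ nor the grid.

*Remark 2:* The reference to [7] can be replaced by a standard perturbation argument (cf. [5]). A term with $P(Ax+b)\equiv0$ vanishes, and can be replaced by another term with coefficient zero. Any other term may be left undefined on the null set $\{x:P(Ax+b)=0\}$. Thus only the parameters $z=(A,b)\in\mathbb R^{\ell(d+1)}$ with $\Pi(z)=\prod_{\xi\in G}P(A\xi+b)\ne0$ matter. The vector $(\mathbf 1_{\Omega_j}(A\xi+b))_{\xi\in G}$ is constant on each component of $\{\Pi\ne0\}$.

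Put $K=m\deg P$ and choose points in $J$ different components. For small $\eta>0$, the polynomial $\Pi^2-\eta(1+\sum_\nu z_\nu^{2K+2})$ is positive at these points, and negative on $\{\Pi=0\}$ and near infinity. It therefore has a critical point in each of the $J$ components. On its critical set each $z_\nu^{2K+1}$ equals a polynomial of lower degree, so every polynomial agrees there with one of degree at most $2K$ in each variable. Since polynomials interpolate arbitrary data at $J$ points, $J\le(2K+1)^{\ell(d+1)}$.

The same argument applied to $P$ shows that there are finitely many $\Omega_j$. Their indicators thus add only $m^{O(1)}$ vectors to $B$, and the proof of Theorem 3.1 applies with a larger $\kappa$.

## IV. Upper Bounds and Extensions

For integer $r$ and $p=q$, Mhaskar [14] proved an upper bound of order $n^{-r/d}$ for a class of smooth activation functions that includes the sigmoid and the Gaussian. For these dictionaries Theorem 3.1 is sharp up to the logarithmic factor. Our argument does not decide whether that factor is necessary.

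The proof uses only the invariance of the class and the number of inputs to its formula. It therefore also applies to quotients of two $n$-term sums, such as normalized radial basis networks.

Finally, Lemmas 3.1 and 3.2 recover the link with the pseudodimension emphasized in [11]. Let $H$ be invariant as in Lemma 3.2, with pseudodimension at most $V\ge1$ on a grid of at least $72V$ points. Pass to the smallest grid $G$ with $m\ge72V$. The Sauer–Shelah lemma states that a subset of $\{-1,1\}^m$ of VC dimension at most $V$ has at most $(em/V)^V$ elements. Hence the set $Z$ of sign vectors of $H|_G$ satisfies

$$R(Z)\le|Z|\le(em/V)^V\le e^{m/10}.$$

Lemma 3.1 gives an $\varepsilon$ at $l_1$ distance at least $m/5$ from $Z$. Since $|y_\xi-\varepsilon_\xi|\ge\frac12|\operatorname{sgn}y_\xi-\varepsilon_\xi|$, Lemma 3.2 applies with $\rho=1/10$. The resulting lower bound $cV^{-r/d}$ implies [11, Corollary 3.1].
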